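# UNDERSTANDING THE PRICE OF WIDTH IN SUM-TO-ONE ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A global attention mask is shared by every hidden unit behind it. We ask how many units can share it before its statistical benefit is lost. Consider a two-layer network with bounded weights, a sum-to-one mask on $p$ features, $d$ hidden units, and a softplus activation of sharpness $\tau$. For $p\ge1/\gamma$, we show that the minimax sample complexity of reaching prediction error $\gamma$ is

$$\gamma^{-3}\left(\log(ep\gamma)+\min\{\sqrt d,\ \tau,\ 1/\gamma\}\right),$$

up to a polylogarithmic factor in the last term. Least squares attains this bound. Thus a softplus network of unlimited width is about as hard to learn as a ReLU network of width $\tau^2$. If the weights are instead bounded unit by unit, the ReLU model is unchanged, but this effective width becomes $e^{\Theta(\tau^2)}$.

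## 1 INTRODUCTION

Attention mechanisms reweight an input before it reaches a predictor, usually with nonnegative weights that sum to one (Bahdanau et al., 2014; Vaswani et al., 2017). The paper *Understanding Attention Mechanisms*, which we call UAM, studies their statistical effect through a mask placed before a two-layer network. Under a sum-to-one constraint and several landscape assumptions, its Corollary 1 states that order $pd\,\gamma^{-2}\log(1/\gamma)$ samples suffice.

That analysis treats two choices as conveniences. The sum-to-one constraint is regarded as a rescaling, and ReLU is replaced by a softplus of arbitrary sharpness. In this paper, we show that these choices together determine how many samples a wide network needs.

Earlier results cover the two ends of the problem. For a linear predictor, the mask turns a Euclidean ball into an $\ell_{2/3}$ ball (see Hoff, 2017), whose sample complexity is $\gamma^{-3}\log(ep\gamma)$ (Raskutti et al., 2011; Wang et al., 2014). For ReLU networks of any width, norm-based bounds give $\gamma^{-4}\log p$ (Neyshabur et al., 2015; Bach, 2017).

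Smoothness is also known to matter. Vardi et al. (2022) use it to obtain width-independent Rademacher bounds under a spectral norm constraint. Wu & Long (2022) show that smooth networks separate from linear methods only when their inner weights are large. Holomorphic functions with summable coordinate weights have dimension-free approximation rates (Cohen et al., 2011; Adcock et al., 2023). To our knowledge, the minimax cost of width behind a shared mask, and its dependence on sharpness, have not been determined.

Our main result gives nearly matching upper and lower bounds for all widths and sharpness levels. The cost of finding the relevant features is paid once, and the cost of the hidden layer grows as $\sqrt d$ until it saturates. We then show that the saturation point depends exponentially on how the weights are normalized. Finally, we prove that every mask can be sparsified independently of the width, and that the gain can disappear when the mask depends on the input.

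## 2 ATTENTION MODELS

The global attention model of UAM is

$$f(x)=\sum_{i=1}^d v_i\,\phi_\tau(\langle w_i,a\odot x\rangle),\qquad \phi_\tau(z)=\frac1\tau\log(1+e^{\tau z}).\tag{1}$$

Here $x,a,w_i\in\mathbb R^p$ and $1\le\tau\le\infty$, with $\phi_\infty$ denoting ReLU. The mask and weights are trained jointly through

$$\min_{(a,w,v)\in\mathcal S}\ \frac1{2n}\sum_{j=1}^n(f(x_j)-y_j)^2,\tag{2}$$

where $\mathcal S$ is the parameter set specified below. We write $\mathcal F$ for the resulting function class and $\|\cdot\|_P$ for the $L^2(P)$ norm.

**Definition 1.** *The sample complexity $n^\star$ is the least $n$ for which some estimator satisfies $\|\hat f-f^\star\|_P\le\gamma$ with probability at least $3/4$, for every admissible input distribution $P$ and every $f^\star\in\mathcal F$.*

Throughout, $0<\gamma\le1/32$ and $p\ge1/\gamma$. Constants, including those hidden by $\lesssim$ and $\asymp$, are absolute unless a subscript indicates otherwise.

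## 3 SAMPLE COMPLEXITY ANALYSES ON ATTENTION MODELS

Section 3.1 treats the weight constraint of UAM, and Section 3.2 treats a unit-wise constraint. All proofs are in Appendix C.

### 3.1 The price of width

We use the following assumptions, which are discussed in Appendix A.

(A1) The inputs are i.i.d. from an unknown distribution $P$ on $[-1,1]^p$.

(A2) $\|v\|_2\le1$ and $\sum_i\|w_i\|_2^2\le1$.

(A3) $y_j=f^\star(x_j)+\xi_j$, where $f^\star\in\mathcal F$ and the $\xi_j$ are i.i.d. standard Gaussian, independent of the inputs.

(A4) $a\ge0$ and $\|a\|_1=1$.

**Theorem 1.** *Under (A1) to (A4), let $m=\min\{\sqrt d,\tau,1/\gamma\}$.*

*(a) We have*

$$\frac1{\gamma^3}\left(\log(ep\gamma)+\frac{m}{\log^{7/2}(em)}\right)\ \lesssim\ n^\star\ \lesssim\ \frac{\log(ep\gamma)+m}{\gamma^3}.$$

*Every global minimizer of (2) attains the upper bound.*

*(b) If $d^{1/2+\eta}\le\min\{\tau,1/\gamma\}$ for some $\eta>0$, then*

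$$n^\star\asymp_\eta\frac{\log(ep\gamma)+\sqrt d}{\gamma^3}.$$

**Remark:** For fixed $\tau$, a network of any width has the sample complexity of the linear model, up to a constant. For ReLU, width raises the exponent continuously from $3$ to $4$, reaching $4$ at about $\gamma^{-2}$ units. The terms $\log(ep\gamma)$ and $m$ add because all units share one choice of features.

### 3.2 Extension to unit-wise weight constraints

Another common normalization is the following.

(A2′) $\|v\|_1\le1$ and $\max_i\|w_i\|_2\le1$.

For ReLU, rescaling each unit shows that (A2) and (A2′) define the same class. For softplus they behave very differently.

**Theorem 2.** *Under (A1), (A2′), (A3) and (A4), let $m_0=\min\{\sqrt d,1/\gamma\}$. There is an absolute $c>0$ such that, for every $\eta\in(0,1)$,*

$$\frac{\log(ep\gamma)+\min\{m_0^{1-\eta},e^{c\eta^2\tau^2}\}}{\gamma^3}\ \lesssim_\eta\ n^\star\ \lesssim\ \frac{\log(ep\gamma)+\min\{m_0,e^{18\tau^2}\}}{\gamma^3}.$$

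*Every global minimizer of (2) attains the upper bound.*

Substituting into the two theorems, with $\eta$ arbitrarily small, gives the following.

**Corollary 1.** *Let $\gamma\to0$ with $d\ge\gamma^{-2}$ and $p$ polynomial in $1/\gamma$.*

*(a) Under (A2), if $\tau=\gamma^{-\beta}$ with $\beta\ge0$, then $n^\star=\gamma^{-3-\min\{\beta,1\}+o(1)}$.*

*(b) Under (A2′), $n^\star=\gamma^{-3+o(1)}$ if $\tau^2/\log(1/\gamma)\to0$, and $n^\star=\gamma^{-4+o(1)}$ if $\tau^2/\log(1/\gamma)\to\infty$.*

**Remark:** Softplus is uniformly within $\gamma$ of ReLU only when $\tau\gtrsim1/\gamma$. Under (A2′), it acquires the sample complexity exponent of ReLU far earlier, just beyond $\tau\asymp\sqrt{\log(1/\gamma)}$.

## 4 ON THE ROLE OF THE MASK

### 4.1 On sparsity

The upper bounds assume no sparsity. They rely on the fact that one sparse mask can replace a dense one for all units simultaneously.

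**Theorem 3.** *Let $P$ be a distribution on $[-1,1]^p$, let $a$ satisfy (A4), and let $k\ge1$ be an integer. There are a mask $b$ satisfying (A4), whose entries are multiples of $1/(3k)$, and a matrix $U$ with operator norm at most $6$, such that*

$$\|\langle w,a\odot x\rangle-\langle Uw,b\odot x\rangle\|_P\le\frac2k\|w\|_2\qquad\text{for all }w\in\mathbb R^p.$$

**Remark:** Both weight constraints imply $\sum_i|v_i|\|w_i\|_2\le1$. Every network in $\mathcal F$ is therefore within $2/k$ of a network that reads at most $3k$ features, whatever its width.

### 4.2 On input-dependent masks

UAM also considers masks that are known functions of the input. For these, summing to one does not ensure the exponent $3$.

**Proposition 1.** *Suppose $p\ge\gamma^{-2}$. In model (1), either replace $a$ by the known mask $a_j(x)=|x_j|/\|x\|_1$, or remove the mask and restrict inputs to the Euclidean unit ball. Under (A1) to (A3), $n^\star\gtrsim\gamma^{-4}$ for every $d$ and $\tau$.*

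**Remark:** The second model is a baseline without attention whose inputs obey the same Euclidean bound as $a\odot x$. For $p$ polynomial in $1/\gamma$, Theorem 1 shows that global attention beats the exponent $4$ exactly when $\min\{\sqrt d,\tau\}$ is polynomially smaller than $1/\gamma$.

## 5 CONCLUSIONS

We determined the sample complexity of sum-to-one global attention up to a polylogarithmic factor. Width costs a factor $\sqrt d$, and softplus caps the effective width at about $\tau^2$ or $e^{\Theta(\tau^2)}$, depending on the weight constraint. The exact logarithmic factor in Theorem 1 and the constant in the exponential of Theorem 2 remain open.

# Appendices

Section A discusses the assumptions, Section B compares the results with earlier bounds, and Section C contains the proofs.

## A JUSTIFICATION OF ASSUMPTIONS

Assumptions (A1) to (A4) are the boundedness, realizability and sum-to-one assumptions of UAM, with norm bounds set to one and Gaussian noise. We do not use its sparsity, eigenvalue, correlation or centering assumptions. In exchange, our upper bounds concern global minimizers. We make no claim about other stationary points or about running time. The lower bounds hold for all estimators and are worst-case over $P$.

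## B DISCUSSIONS ON THEOREM RESULTS

Since $p\ge1/\gamma$, the upper bound of Theorem 1 never exceeds a constant times either $pd\,\gamma^{-2}$ or $\gamma^{-4}\log p$. It can be polynomially smaller than both. For ReLU with $p=\gamma^{-2}$ and $d=\gamma^{-1}$, their exponents are $5$ and $4$, whereas $n^\star\asymp\gamma^{-7/2}$.

Some logarithmic loss in the lower bound of Theorem 1(a) is necessary. For finite $\tau$, taking $T^2=\log(e\tau)$ in (5) below shows that $\tau$ can be replaced by $\tau/\sqrt{\log(e\tau)}$ in the upper bound.

## C PROOFS

### C.1 Notation and standard tools

The function $\phi_t$ is 1-Lipschitz, and for $\rho>0$,

$$\phi_t(z)-\phi_t(-z)=z,\qquad\phi_t(\rho z)=\rho\,\phi_{\rho t}(z).\tag{3}$$

Put $\psi_t=\phi_t-\phi_t(0)$ and $\ell_u^a(x)=\langle u,a\odot x\rangle$. Under (A4), $|\ell^a_u|\le\|u\|_2$ on the cube.

For the upper bounds we work in $L^2(Q)$, where $Q$ is an arbitrary empirical measure on the cube. Let $\mathcal H(K,\epsilon)$ be the logarithm of the $\epsilon$-covering number of $K$. Let $\Gamma$ be a standard Gaussian vector in $L^2(Q)$, and put

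$$\mathsf w(K)=\mathbb E\sup_{g\in K}|\langle\Gamma,g\rangle|.$$

Passing to the absolutely convex hull, written $\operatorname{aco}K$, leaves $\mathsf w$ unchanged. We use the following standard facts (Wainwright, 2019, Chapters 2 and 5).

- **Dudley.** If $0\in K$ and $\|g\|\le\delta$ on $K$, then $\mathsf w(K)\lesssim\int_0^\delta\sqrt{\mathcal H(K,\epsilon)}\,d\epsilon$.
- **Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(X_u-X_{u'})^2\le\mathbb E(Y_u-Y_{u'})^2$ for all $u,u'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **Concentration.** A 1-Lipschitz function of $\Gamma$ exceeds its mean by $z$ with probability at most $e^{-z^2/2}$.
- **Entropy.** An ellipsoid whose $j$th semi-axis is at most $1/j$ has entropy $O(1/\epsilon)$. So do the 1-Lipschitz functions on $[-1,1]$ that vanish at zero, in the uniform norm.

### C.2 Proof of Theorem 1

**a. Upper bound**

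Fix $0<\delta\le1$. Say that a set has *cost at most $J$*, where $J\ge1$, if it is covered by at most $e^J$ sets $E+R$, each with $E$ a subspace and

$$\dim E\le J,\qquad\mathsf w(R)\le\delta\sqrt J.$$

The sum of two sets with costs $J_1,J_2$ has cost at most $2(J_1+J_2)$. Multiplying a set by $6$ multiplies its cost by at most $36$. A union of $e^{J'}$ sets of cost $J$ has cost at most $J+J'$.

The first lemma is a form of the offset complexity argument of Liang et al. (2015).

**Lemma 1.** *Assume (A1), (A3), (A4), and either (A2) or (A2′). If $\mathcal F$ has cost at most $J$ for every $Q$, then with probability at least $3/4$ every minimizer of (2) satisfies $\|\hat f-f^\star\|_P^2\lesssim\delta^2+J/n$.*

*Proof.* A subscript $n$ denotes the empirical norm or inner product. The error $\hat g=\hat f-f^\star$ satisfies $\|\hat g\|_n^2\le2\langle\xi,\hat g\rangle_n$. Hence $\|\hat g\|_n\le2\|\xi\|_n\le8$ with probability at least $15/16$.

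Since $|\hat g-\hat g(0)|\le2$, on this event $\hat g$ belongs to $\mathcal G=\{g\in\mathcal F-f^\star:\|g\|_\infty\le12\}$, and

$$\|\hat g\|_P^2\le\sup_{\mathcal G}\big(\|g\|_P^2-2\|g\|_n^2\big)+\sup_{\mathcal G}\big(8\langle\xi,g\rangle_n-2\|g\|_n^2\big).\tag{4}$$

Both suprema are nonnegative because $0\in\mathcal G$.

For the first, introduce an independent sample with empirical measure $P_n'$ and write

$$P_n'-2P_n=\tfrac32(P_n'-P_n)-\tfrac12(P_n'+P_n).$$

Symmetrization with random signs $\varepsilon$ bounds its expectation by $\mathbb E\sup(3\langle\varepsilon,g^2\rangle_n-\|g\|_n^2)$. The contraction inequality holds with any additive term not depending on the signs (Meir & Zhang, 2003). Since squaring is 24-Lipschitz on $[-12,12]$, we may replace $g^2$ by $24g$ in the inner product. Jensen's inequality then replaces $\varepsilon$ by $\sqrt{\pi/2}\,\xi$.

It remains to bound $\mathbb E\sup(C\langle\xi,g\rangle_n-\|g\|_n^2)$ for an absolute $C$. Condition on the inputs, so that $\langle\xi,g\rangle_n=\langle\Gamma,g\rangle/\sqrt n$. The set $\mathcal G$ has cost at most $J+1$. For one of its covering sets $E+R$, let $\Pi$ be the projection onto $E$. Then

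$$\sup_{g\in E+R}\frac{|\langle\Gamma,g\rangle|}{\delta+\|g\|_n}\le\|\Pi\Gamma\|+\frac1\delta\sup_{r\in R}|\langle(I-\Pi)\Gamma,r\rangle|.$$

The right side has mean at most $2\sqrt{J+1}$, by Jensen's inequality. The left side is 1-Lipschitz in $\Gamma$. By concentration and a union bound, its maximum $Z$ over the covering sets satisfies $\mathbb EZ^2\lesssim J$. Finally,

$$C\langle\xi,g\rangle_n-\|g\|_n^2\le\frac{CZ(\delta+\|g\|_n)}{\sqrt n}-\|g\|_n^2\lesssim\delta^2+\frac{Z^2}n.$$

Markov's inequality applied to (4) completes the proof. $\square$

We now bound the cost of $\mathcal F$. Define the sets of single units

$$D_a=\{\psi_t(\ell_u^a):0<t\le\infty,\ \|u\|_2\le1\},\qquad D=\bigcup_aD_a.$$

**Lemma 2.** *For $\epsilon\le1$, we have $\mathcal H(D_a,\epsilon)\lesssim1/\epsilon$ and $\mathcal H(D,\epsilon)\lesssim\epsilon^{-1}\log(e+p\epsilon)$.*

*Proof.* The map $u\mapsto\ell_u^a$ is a sum of rank-one maps with norms at most $a_j$. Its nuclear norm is thus at most one, so its $j$th singular value is at most $1/j$. Covering the resulting ellipsoid and the functions $\psi_t$ separately gives the first bound.

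By Theorem 3 with $k=\lceil4/\epsilon\rceil$ and by (3), each element of $D$ is within $\epsilon/2$ of some $6D_b$. There are at most $\binom{p+3k-1}{3k}$ possible masks $b$, and the logarithm of this number is $O(\epsilon^{-1}\log(e+p\epsilon))$. $\square$

The next lemma splits each unit into a net point and a small residual, a device used by Makovoz (1996).

**Lemma 3.** *For a fixed mask $b$ and $q\ge1$, the set $\{\sum_{i\le q}c_ig_i:g_i\in D_b,\ \|c\|_1\le1\}$ has cost $O(\delta^{-1}\min\{\sqrt q,1/\delta\})$.*

*Proof.* Dudley's bound gives $\mathsf w(D_b)\lesssim1$. Taking $E=0$ therefore gives cost $O(\delta^{-2})$.

Now suppose $\epsilon_0=\delta\sqrt q<1$. Let $\pi$ map $D_b$ to a nearest point of an $\epsilon_0$-net of size $e^{O(1/\epsilon_0)}$. The residual set $R=\{g-\pi(g)\}\cup\{0\}$ has radius at most $\epsilon_0$ and entropy $O(1/\epsilon)$ for $\epsilon\le\epsilon_0$. Hence

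$$\mathsf w(R)^2/\delta^2\lesssim\epsilon_0/\delta^2=\sqrt q/\delta.$$

Each combination lies in $\operatorname{span}\{\pi(g_i)\}+\operatorname{aco}R$. These spans have dimension at most $q\le\sqrt q/\delta$, and their number is $e^{O(q/\epsilon_0)}=e^{O(\sqrt q/\delta)}$. $\square$

For smooth units we can remove the dependence on $q$. The key step is to write $b=\sqrt b\odot\sqrt b$. One factor bounds a feature map, and the other bounds a Gaussian width.

**Lemma 4.** *For a fixed mask $b$ and $1\le T<\infty$, the set*

$$K_T=\operatorname{aco}\{\psi_t(\ell^b_u):0<t\le T,\ \|u\|_2\le1\}$$

*has cost $O(e^{T^2/2}/\delta)$.*

*Proof.* Discard the coordinates with $b_j=0$. Write $\ell_u=\ell_u^b$ and $G=e^{T^2/2}$. Let $\chi_z$ be $\operatorname{sign}(z)$ times the indicator of the interval between $0$ and $z$. In $\mathbb R\oplus L^2[-1,1]$ and its complexification, define

$$\beta_j(z)=\big(1,\ T\sqrt{b_j}\,\chi_z\big),\qquad\alpha_j(\theta)=\Big(1,\ \frac{i\theta e^{i\theta(\cdot)}}{T\sqrt{b_j}}\Big).$$

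Their bilinear pairing is $1+i\theta\int_0^ze^{i\theta y}dy=e^{i\theta z}$. For $\omega>0$, the tensors $\beta(x)=\bigotimes_j\beta_j(x_j)$ and $\alpha=\bigotimes_j\alpha_j(\omega b_ju_j)$ therefore pair to $e^{i\omega\ell_u(x)}$.

We have $\|\beta(x)\|^2\le\prod_j(1+T^2b_j)\le G^2$. Using $1+z^2\le e^{|z|}$ and $\sum_j\sqrt{b_j}|u_j|\le1$, we also have

$$\|\alpha\|^2=\prod_j\Big(1+\frac{2\omega^2b_ju_j^2}{T^2}\Big)\le e^{2\omega/T}.$$

The coordinate of $\alpha$ along $e_0=\bigotimes_j(1,0)$ equals $1$. Consequently,

$$\sin(\omega\ell_u)=\langle\operatorname{Im}\alpha,\beta\rangle,\qquad\|\operatorname{Im}\alpha\|\le\sqrt{e^{2\omega/T}-1},\qquad1=\langle e_0,\beta\rangle.$$

Let $L$ map a tensor $z$ to the function $x\mapsto\langle z,(\sqrt b\odot x)\otimes\beta(x)\rangle$. Its Hilbert–Schmidt norm into $L^2(Q)$ is at most $G$. For every $k\ge1$, there is thus an orthogonal projection $\Pi$ of rank at most $k$ with $\|(I-\Pi)L\|\le G/\sqrt k$.

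Suppose that $F(0)=0$ and $F'(\ell_u)=\langle\alpha(u),\beta\rangle$, where $\alpha(u)$ is continuous with norm at most $B$ on the unit ball. Let $\bar\alpha$ be its average over the segment from $u'$ to $u$. Then

$$F(\ell_u)-F(\ell_{u'})=L\big[(\sqrt b\odot(u-u'))\otimes\bar\alpha\big].$$

Apply Sudakov–Fernique with the comparison process $BGk^{-1/2}\langle g,\sqrt b\odot u\rangle$, where $g$ is standard Gaussian in $\mathbb R^p$. Since $F(\ell_0)=0$,

$$\mathsf w\big(\{(I-\Pi)F(\ell_u):\|u\|_2\le1\}\big)\le\frac{2BG}{\sqrt k}\,\mathbb E\|\sqrt b\odot g\|_2\le\frac{2BG}{\sqrt k}.$$

This applies to $F(z)=z$ and to $F_\omega(z)=(1-\cos\omega z)/\omega$, always with the same $\Pi$.

The derivative $\phi_1'$ is the logistic distribution function, with characteristic function $\pi\omega/\sinh(\pi\omega)$. Fourier inversion and one integration give

$$\psi_t(z)=\frac z2+\int_0^\infty\frac{F_\omega(z)}{t\sinh(\pi\omega/t)}\,d\omega.$$

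The denominator decreases in $t$. Bounding it by its value at $T$ and substituting $\omega=Ty$ yields

$$\mathsf w((I-\Pi)K_T)\le\frac{2G}{\sqrt k}\left(\frac12+\int_0^\infty\frac{\sqrt{e^{2y}-1}}{\sinh(\pi y)}\,dy\right)\lesssim\frac G{\sqrt k}.$$

Take $E$ to be the range of $\Pi$, with $k=\lceil G/\delta\rceil$. $\square$

We now combine the lemmas. Omitting units with $w_i=0$, equation (3) gives

$$f=f(0)+\sum_ic_i\psi_{t_i}(\ell^a_{u_i}),\qquad c_i=v_i\|w_i\|_2,\quad t_i=\tau\|w_i\|_2,\quad u_i=\frac{w_i}{\|w_i\|_2},$$

where $\|c\|_1\le1$. Theorem 3, applied to $Q$ with $k=\lceil2/\delta\rceil$, shows that

$$f\in f(0)+6\sum_ic_i\psi_{6t_i}(\ell^b_{Uu_i/6})+\operatorname{aco}R_0,\qquad R_0=\{g\in D-6D:\|g\|\le\delta\}.$$

By Lemma 2 and Dudley's bound, $\operatorname{aco}R_0$ has cost $O(\delta^{-1}\log(e+p\delta))$. The union over $b$ adds a term of the same order, and the constant $f(0)$ adds one dimension.

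Under (A2), at most $\min\{d,36\tau^2/T^2\}$ units have $6t_i>T$. Apply Lemma 3 to those units and Lemma 4 to the others. For every $T\ge1$, the cost of $\mathcal F$ is then

$$J\lesssim\frac1\delta\left(\log(e+p\delta)+e^{T^2/2}+\min\Big\{\sqrt d,\frac\tau T,\frac1\delta\Big\}\right).\tag{5}$$

Take $T=1$ and let $\delta$ be a small constant times $\gamma$. Lemma 1 gives the upper bounds in (a) and (b).

**b. Lower bound**

Suppose that for some $P$ the class contains $M\ge4$ functions with pairwise distances in $(2\gamma,15\gamma]$. The Kullback–Leibler divergence between the laws of two samples is $n\|f-f'\|_P^2/2$, so Fano's inequality gives

$$n^\star\gtrsim\gamma^{-2}\log M.\tag{6}$$

We use two packing bounds.

- For $L\ge8$, the cube $\{\pm1\}^L$ contains at least $2^{L/8}$ points at mutual Hamming distance at least $L/8$ (Tsybakov, 2009, Lemma 2.9).
- For $p\ge4k$, there are at least $(p/k)^{0.233k}$ subsets of $[p]$ of size $k$ with pairwise symmetric differences larger than $k/2$ (Massart, 2007, Lemma 4.10).

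*The cost of the mask.* Let $P$ be uniform on $\{\pm1\}^p$ and let $k=\lfloor1/(8\gamma)\rfloor\ge4$. For each set $S$ in the second packing, use one unit with $v_1=1$, $a=1_S/k$ and $w_1=1_S/\sqrt k$.

Two such preactivations are at distance between $1/(\sqrt2k)$ and $\sqrt2/k$. Applying $\phi_\tau$ cannot increase this distance. It retains at least half of it, since the odd part of $\phi_\tau(z)$ is $z/2$. Under either weight constraint, (6) gives

$$n^\star\gtrsim\gamma^{-3}\log(ep\gamma).\tag{7}$$

*The cost of the width.* We build groups of units whose responses to a change of bias are exactly orthogonal parities. The next lemma controls the coefficients this requires.

**Lemma 5.** *Let $0<\lambda\le\infty$ and $0<\nu\le1/8$. Let $Y=Z/\lambda+V$, where $Z$ is standard logistic and $V$ is independent and uniform on $[-\nu,\nu]$. Put $\rho(z)=\Pr(|Y-z|<1/2)$. For every $k$, all eigenvalues of $(\rho(i-l))_{0\le i,l\le k}$ are at least $\frac15e^{-\pi^2/\lambda}$.*

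*Proof.* It suffices to prove this lower bound for the even symbol $\Theta(\theta)=\sum_{j\in\mathbb Z}\rho(j)e^{ij\theta}$ on $[0,\pi]$. If $\lambda\ge8$, then $\rho(0)\ge\Pr(|Z|<3)>0.9$, and $\Theta\ge2\rho(0)-1>0.8$.

Otherwise put $y=\pi^2/\lambda>\pi^2/8$. Poisson summation gives $\Theta(\theta)=\sum_j\hat\rho(\theta+2\pi j)$, where

$$\hat\rho(\theta)=\frac{\pi\theta/\lambda}{\sinh(\pi\theta/\lambda)}\cdot\frac{\sin\nu\theta}{\nu\theta}\cdot\frac{\sin(\theta/2)}{\theta/2}.$$

The term $j=0$ is at least $0.97\cdot2y/(\pi\sinh y)$, and the term $j=-1$ is nonnegative. Since $\sinh(2ly)\ge e^{(2l-1)y}\sinh y$, the other terms have total absolute value at most

$$\frac{4y}\pi\sum_{l\ge1}\frac1{\sinh(2ly)}\le\frac{2y}{\pi\sinh^2y}.$$

Now $1/\sinh y<0.64$ and $y/\sinh y\ge e^{-y}$. Thus $\Theta\ge(0.66/\pi)e^{-y}>e^{-y}/5$. $\square$

**Lemma 6.** *Let $1\le k\le s$. Take $N\ge2$ distinct subsets of $[s]$, each of size at most $k$, and suppose $q=(k+2)N\le d$. Set $t=\tau/\sqrt q$ under (A2), and $t=\tau$ under (A2′). Define*

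$$\kappa=s\sqrt k,\qquad A=\frac{e^{-60\kappa/t}}{10(k+2)}.$$

*If $300\kappa\gamma\sqrt N\le A$, then $n^\star\gtrsim A\sqrt N\,\gamma^{-3}$.*

*Proof.* Let $r$ be the largest power of two not exceeding $A/(24\gamma\sqrt N)$. Then $r>6\kappa$, $r\ge8$, and $1+s+r\le2r\le p$. Let $H$ be an $r\times r$ sign matrix with $HH^T=rI$, and write $H_j$ for its $j$th row.

Draw $z\in\{0,1\}^s$ and $j\in[r]$ independently and uniformly, and let $x=(1,z,H_j)$, padded with zeros. The mask spreads mass $1/3$ uniformly over each of the three blocks.

Put $\delta=1/(6\kappa)$ and $h=1/(8r)$, so that $h/\delta\le1/8$. For each of the $N$ sets $S$, choose $\zeta_S\in\{\pm1\}^r$. For $l=-1,\dots,k$, define

$$u_{S,l}=\big(-3\delta(l+\tfrac12),\ \ 3s\delta\,1_S,\ \ 3hH^T\zeta_S\big).$$

The blocks have norms at most $3/4$, $1/2$ and $3/8$, so $\|u_{S,l}\|_2\le1$. The preactivation is

$$\ell^a_{u_{S,l}}(x)=\delta\big(\langle1_S,z\rangle-l-\tfrac12\big)+h\zeta_{S,j}.$$

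For a sign $\zeta$, we have the exact identity

$$\phi_t(y+h\zeta)=\frac{\phi_t(y+h)+\phi_t(y-h)}2+h\zeta\,\Delta(y),\qquad\Delta(y)=\frac1{2h}\int_{-h}^h\phi_t'(y+y')\,dy'.$$

Here $\Delta(y)=\Pr(\delta Y\le y)$, with $Y$ as in Lemma 5 for $\lambda=t\delta$ and $\nu=h/\delta$. By that lemma, the system

$$\sum_{l=0}^k\rho(i-l)\mu_l=(-1)^i,\qquad i=0,\dots,k,$$

has a solution with $\|\mu\|_2\le5e^{60\kappa/t}\sqrt{k+1}$. Set $\mu_{-1}=\mu_{k+1}=0$ and $c_l=\mu_{l+1}-\mu_l$. Summation by parts gives, for $0\le i\le k$,

$$\sum_{l=-1}^kc_l\,\Delta\big(\delta(i-l-\tfrac12)\big)=(-1)^i,\qquad\|c\|_2\le\frac1{A\sqrt{k+2}}.$$

It follows that

$$f_\zeta(x):=\frac AN\sum_{S,l}c_l\,\phi_t(\ell^a_{u_{S,l}}(x))=f_0(x)+\frac{Ah}N\sum_S\zeta_{S,j}(-1)^{\langle1_S,z\rangle},$$

where $f_0$ does not depend on $\zeta$.

The $q$ output coefficients have Euclidean norm at most $q^{-1/2}$, so $f_\zeta\in\mathcal F$ under (A2′). Under (A2), divide the inner weights by $\sqrt q$ and multiply the output coefficients by $\sqrt q$. By (3), this represents $f_\zeta$ with sharpness $\tau$, so again $f_\zeta\in\mathcal F$.

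Orthogonality of parities gives

$$\|f_\zeta-f_{\zeta'}\|_P^2=\frac{4A^2h^2}{N^2r}\operatorname{Ham}(\zeta,\zeta').$$

On the first packing, with $L=Nr\ge16$, the distances lie between $A/(8r\sqrt{2N})>2\gamma$ and $A/(4r\sqrt N)\le12\gamma$. Hence (6) gives $n^\star\gtrsim Nr/\gamma^2\gtrsim A\sqrt N/\gamma^3$. $\square$

For part (a), let $s\ge1$ be the largest integer with $3\cdot10^4\,s^{5/2}2^{s/2}\le m$. If there is none, then $m$ is bounded and (7) suffices. Otherwise use all subsets of $[s]$, so that $k=s$ and $N=2^s$. Then

$$q\le3s2^s\le d,\qquad t\ge m/\sqrt q\ge60\kappa,\qquad A\ge\frac1{90s},\qquad300\kappa\gamma\sqrt N\le\frac1{100s}.$$

Lemma 6 and the maximality of $s$ give $\gamma^3n^\star\gtrsim2^{s/2}/s\gtrsim m/s^{7/2}$. Since $s\le2\log_2m$, combining this with (7) proves (a).

For part (b), put $k=\lceil1/\eta\rceil$ and $N=\lfloor c_\eta d\rfloor$, with $c_\eta>0$ small. If $N<2$, then (7) suffices. Otherwise put $s=k\lceil N^{1/k}\rceil$, so that $[s]$ has at least $N$ subsets of size $k$. We have

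$$\kappa\le2k^{3/2}d^\eta,\qquad t\ge\frac{d^\eta}{\sqrt{c_\eta(k+2)}},\qquad\kappa\gamma\sqrt N\le2k^{3/2}\sqrt{c_\eta}.$$

For small enough $c_\eta$, Lemma 6 applies with $A\ge1/(10e(k+2))$. Together with (7), this proves (b). $\square$

### C.3 Proof of Theorem 2

For the upper bound, use the decomposition preceding (5), which also holds under (A2′). We may apply Lemma 3 to all $d$ units. If $\tau<\infty$, we may instead apply Lemma 4 to all of them with $T=6\tau$. Hence

$$J\lesssim\delta^{-1}\Big(\log(e+p\delta)+\min\{\sqrt d,\ 1/\delta,\ e^{18\tau^2}\}\Big),$$

and Lemma 1 gives the claim.

For the lower bound, let

$$s=\big\lfloor\min\{(2-\eta)\log_2m_0,\ (\eta\tau/1000)^2\}\big\rfloor.$$

For $s\ge1$, take $k=s$ and $N=2^s$ in Lemma 6. Then $A\ge2^{-\eta s/10}/(30s)$ and $m_0\ge2^{s/2+\eta s/4}$. Once $s$ exceeds a constant depending on $\eta$,

$$q\le m_0^2\le d,\qquad300\kappa\gamma\sqrt N\le300s^{3/2}2^{-\eta s/4}\le A,\qquad A\ge2^{-\eta s/8}.$$

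Thus $\gamma^3n^\star\gtrsim_\eta2^{(1/2-\eta/8)s}$. For smaller $s$, the same inequality follows from (7). Since $(2-\eta)(1/2-\eta/8)\ge1-\eta$, substituting $s$ and combining with (7) completes the proof. $\square$

### C.4 Proof of Theorem 3

We adapt the barrier method of Batson et al. (2012), which Boutsidis et al. (2014) used for column selection.

Let $X_j\in L^2(P)$ be the coordinate functions, and work in their span. Put $\Sigma=\sum_ja_jX_jX_j^*$ and $\Phi(M)=\operatorname{tr}(\Sigma M^{-1})$. Then $\Phi(I)\le1$.

Suppose $M\succ0$ and $\Phi(M)\le1$. Let $\lambda_i\in[0,1]$ be the eigenvalues of $\Sigma M^{-1}$. Then $M'=M-\Sigma/3\succ0$, and $\Sigma M'^{-1}$ has eigenvalues $\lambda_i'=\lambda_i/(1-\lambda_i/3)$. Therefore

$$\Phi(M')\le\frac32,\qquad\Phi(M')-\Phi(M)\le\frac13\sum_i\lambda_i'^2.$$

By the Sherman–Morrison formula, adding $X_jX_j^*$ to $M'$ decreases $\Phi$ by

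$$\frac{X_j^*M'^{-1}\Sigma M'^{-1}X_j}{1+X_j^*M'^{-1}X_j}.$$

With weights $a_j$, the numerator averages to $\sum_i\lambda_i'^2$ and the denominator to at most $5/2$. Some $j$ therefore satisfies $\Phi(M'+X_jX_j^*)\le\Phi(M)$.

Start from $I$ and repeat this step $k$ times. If $j$ is selected $n_j$ times, then

$$\frac k3\Sigma\preceq I+\sum_jn_jX_jX_j^*.$$

Set $m_j=\lceil ka_j\rceil$ when $a_j>1/k$, and $m_j=0$ otherwise. Then $\sum_jm_j\le2k$ and $a_j^2\le m_j^2/k^2+a_j/k$. Choose integers $N_j\ge n_j+m_j$ with sum $3k$, and put $b_j=N_j/(3k)$.

Writing $L_aw=\ell_w^a$, we obtain

$$L_aL_a^*=\sum_ja_j^2X_jX_j^*\preceq\sum_j\frac{m_j^2+3n_j}{k^2}X_jX_j^*+\frac3{k^2}I\preceq27L_bL_b^*+\frac3{k^2}I.$$

An inequality $AA^*\preceq BB^*$ implies $A=BZ$ for some contraction $Z$ (Douglas, 1966). Apply this with $B=[\sqrt{27}L_b,\ \sqrt3k^{-1}I]$. It gives $L_a=L_bU+R$ with $\|U\|\le\sqrt{27}<6$ and $\|R\|\le\sqrt3/k<2/k$. $\square$

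### C.5 Proof of Proposition 1

Let $r=\lfloor1/(33\gamma^2)\rfloor\ge31$, and let $P$ be uniform on the first $r$ standard basis vectors. On these inputs $a(x)\odot x=x$, so the two models agree.

Use one unit with $v_1=1$ and $w_1=\zeta/\sqrt r$, where $\zeta\in\{\pm1\}^r$. By (3), the squared distance between two such functions is $\operatorname{Ham}(\zeta,\zeta')/r^2$. On the first packing this lies in $[1/(8r),1/r]$. Hence (6) gives $n^\star\gtrsim r/\gamma^2\gtrsim\gamma^{-4}$. $\square$

## REFERENCES

B. Adcock, N. Dexter, and S. Moraga. Optimal approximation of infinite-dimensional holomorphic functions. arXiv:2305.18642, 2023.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

D. Bahdanau, K. Cho, and Y. Bengio. Neural machine translation by jointly learning to align and translate. arXiv:1409.0473, 2014.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

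C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM J. Comput.*, 2014.

A. Cohen, R. DeVore, and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Analysis and Applications*, 2011.

R. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. AMS*, 1966.

P. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Stat. Data Anal.*, 2017.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 1996.

P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.

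B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

G. Raskutti, M. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory*, 2011.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

UAM. *Understanding Attention Mechanisms*. Manuscript.

G. Vardi, O. Shamir, and N. Srebro. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.

A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

Z. Wang, S. Paterlini, F. Gao, and Y. Yang. Adaptive minimax regression estimation over sparse $\ell_q$-hulls. *JMLR*, 2014.

L. Wu and J. Long. A spectral-based analysis of the separation between two-layer neural networks and linear methods. *JMLR*, 2022.
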